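# How Much Negative Weight Does Additive Regression Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of additive regression depends on the total negative weight $B$ that an estimator, linear or not, may place on the responses. We consider estimation at an interior point, with Gaussian errors and a fixed number $d$ of covariates, conditionally on a random design whose density is bounded away from zero and infinity. There are three results. First, for twice differentiable components, the minimax rate for the regression function is that of a fully nonparametric problem in $\lceil d/(1+B)\rceil$ dimensions. We find the rate for every $B$ and every integer smoothness; with three or more derivatives, new exponents appear at the jumps. Second, for a single component with second-order smoothness and a continuous design density, we find the exact loss of efficiency as a function of $B$. At $B=0$ it is the smallest squared $L^{5/3}$ norm of a nonnegative instrument, and it disappears exactly when $B$ reaches an explicit total variation distance. Third, when every component has this smoothness, $B=d-1$ already gives full efficiency for the regression function. The exact constants refer to maximal squared bias plus maximal variance, which for linear estimators is the maximal mean squared error.

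**Key Words:** Curse of dimensionality; Instrumental variables; Marginal integration; Minimax risk; Negative weights.

## 1. INTRODUCTION

Many nonparametric regression estimators are weighted averages of the responses. With $d$ covariates and two derivatives they converge at the slow rate $n^{-2/(4+d)}$. A standard remedy is the additive model

$$Y_i=m(X_i)+\varepsilon_i,\qquad m(x)=c+m_1(x_1)+\cdots+m_d(x_d),\qquad Em_j(X_{ji})=0, \tag{1.1}$$

in which the univariate rate is attainable (Stone 1985). One can use marginal integration (Linton and Nielsen 1995; Hengartner and Sperlich 2005) or smooth backfitting (Mammen, Linton, and Nielsen 1999). A component can even be estimated as accurately as by an oracle who knows the others; see Horowitz, Klemelä, and Mammen (2006) and Gregory, Mammen, and Wahl (2021). Jirak, Meister, and Rohde (2026) gave an asymptotically equivalent white noise model. None of this theory restricts the signs of the weights.

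The estimators of Kim, Linton, and Hengartner (1999), henceforth KLH, make those signs visible. Write $Z=(X_2,\ldots,X_d)$, let $p_Z$ be its density, and let $\pi$ be its conditional density given $X_1=x_1$. KLH observed that $w=p_Z/\pi$ is an *instrument*:

$$E[w(Z)Y\mid X_1=x_1]=\int m(x_1,z)p_Z(z)\,dz=c+m_1(x_1)\equiv\gamma_1(x_1). \tag{1.2}$$

With a nonnegative kernel, their fast estimator $\widehat\gamma_1$ gives every response a nonnegative weight. Subtraction enters their method at two places. They estimate $m(x)$ by

$$\widehat\gamma_1(x_1)+\cdots+\widehat\gamma_d(x_d)-(d-1)\overline Y, \tag{1.3}$$

and they reach oracle efficiency by smoothing partial residuals. We ask whether these subtractions are necessary, and what can be achieved with less.

Fix the design and regard an estimator as a function $T$ of the response vector. We say that $T$ has *negative weight at most $B$* if

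$$T(y+u)\ge T(y)-B\max_i u_i\qquad\text{for all }y\in\mathbb R^n,\ u\in[0,\infty)^n. \tag{1.4}$$

Thus raising each response by at most one unit cannot lower the estimate by more than $B$. For $T=\sum a_iY_i$ this says that $\sum a_i^-\le B$, where $a^\pm=\max(\pm a,0)$. The case $B=0$ consists of the monotone estimators, including Nadaraya–Watson smoothers with nonnegative kernels, local medians, and isotonic regression. The case $B=\infty$ is no restriction.

For a linear functional $\ell$ and a class $\mathcal M$, define

$$R_n(B;\ell,\mathcal M)=\inf_T\Big[\sup_{m\in\mathcal M}\{E_mT-\ell(m)\}^2+\sup_{m\in\mathcal M}\operatorname{var}_mT\Big]. \tag{1.5}$$

The infimum is over all measurable $T$ satisfying (1.4), and moments are conditional on the design. The bracket lies between the maximal mean squared error and twice that quantity. It equals the maximal mean squared error when $T$ is linear.

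Throughout, $d\ge2$ is fixed, $x$ is interior to $[0,1]^d$, the design density $p$ is bounded away from zero and infinity, and the errors are independent $N(0,\sigma^2)$. These are conditions A1 and A2 of the Appendix. Normality is used only for the lower bounds.

The closest earlier work is of three kinds. Positive linear approximation operators saturate at second order (Korovkin 1960). Tan, Agarwal, and Yu (2022) proved slow rates under additive models for single honest trees that average within leaves. In causal inference, negative weights are read as extrapolation, and are prohibited or controlled (Zubizarreta 2015; Ben-Michael, Feller, and Rothstein 2021; Arbour et al. 2025). We know of no earlier determination of minimax rates or constants in (1.1) under a bound on the negative weight.

Section 2 gives the rate for $m(x)$ and shows that the coefficient $d-1$ in (1.3) cannot be reduced. Section 3 gives the exact efficiency loss for a component, and Section 4 the exact risk for $m(x)$ when $B\ge d-1$. Section 5 evaluates the formulas in two examples. All proofs are in the Appendix.

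## 2. THE EFFECTIVE DIMENSION OF AN ADDITIVE FIT

For a set $S$ of $k$ coordinates, let $\gamma_S(x)=c+\sum_{j\in S}m_j(x_j)$. As in (1.2), this can be estimated with nonnegative weights by smoothing in $k$ dimensions. The identity

$$m(x)=\frac dk\binom dk^{-1}\sum_{|S|=k}\gamma_S(x)-\Big(\frac dk-1\Big)c \tag{2.1}$$

suggests that negative weight $d/k-1$ buys the $k$-dimensional rate. The choice $k=1$ is (1.3).

A counting argument suggests the converse. To track $m_j(x_j)$, an estimator must put a unit of positive weight near the hyperplane $X_j=x_j$, and it must do so for every $j$. Only $1+B$ units are available. Some of them must therefore lie near at least $d/(1+B)$ hyperplanes at once, where observations are scarce.

For an integer $q\ge1$, let $\mathcal M_q$ be the class of additive functions whose components are $q$ times continuously differentiable, with $|m_j^{(l)}|\le L$ for $1\le l\le q$. The constant $c$ is unrestricted. We write $\asymp_p$ when a ratio and its reciprocal are both $O_p(1)$.

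**Theorem 1.** *Suppose A1 and A2 hold. Fix $0\le B<\infty$ and let*

$$k=\Big\lceil\frac d{1+B}\Big\rceil .$$

*Then $R_n(B;m(x),\mathcal M_q)\asymp_p n^{-2\alpha}$, where*

$$\alpha=\begin{cases}\dfrac q{2q+k}&\text{(a) if }q\le2,\text{ or if }d/(1+B)\text{ is not an integer},\\[2ex]\dfrac2{4+d}&\text{(b) if }q\ge3\text{ and }B=0,\\[2ex]\dfrac{q+2/(k+4)}{2q+k+1}&\text{(c) if }q\ge3\text{ and }B=d/k-1>0.\end{cases}$$

*The minimax conditional mean squared error under (1.4) has the same order.*

### 2.1 REMARKS

1. For $q=2$, the best monotone estimator of $m(x)$ has the same rate as if $m$ were not additive. Further derivatives do not help it.

2. No estimator attains the univariate rate with a fixed $B<d-1$, whatever $q$ is. This holds even when $p$ is known and the covariates are independent.

3. The exponent in (c) lies strictly between $q/(2q+k+1)$ and $q/(2q+k)$. At these values of $B$, (2.1) uses all the negative weight and leaves none for a higher order kernel. Our construction mixes in a vanishing proportion of a $(k+1)$-dimensional smoother, whose spare negative weight gives it a bias of the opposite sign.

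4. By Lemma 1 of the Appendix, the infimum in (1.5) is attained by the linear estimator whose weights solve the convex program

$$\min_{a:\ \sum a_i^-\le B}\ \sup_{m\in\mathcal M}\Big\{\sum_i a_im(X_i)-\ell(m)\Big\}^2+\sigma^2\sum_ia_i^2. \tag{2.2}$$

For $\ell(m)=m(x)$ this involves $\sigma$ and the class, but not $p$.

## 3. THE BEST INSTRUMENT FOR A SINGLE COMPONENT

For $\gamma_1(x_1)$, viewed as the linear functional (1.2), the restriction (1.4) affects only the constant under second-order smoothness. We use the condition of Fan (1993),

$$|m_j(t)-m_j(x_j)-m_j'(x_j)(t-x_j)|\le\tfrac12M(t-x_j)^2,\qquad 0\le t\le1. \tag{3.1}$$

Let $\mathcal F_1$ be the class of additive functions with $L$-Lipschitz components that satisfy (3.1) for $j=1$. Put

$$C_0=\tfrac34\,15^{-1/5}M^{2/5}\sigma^{8/5},$$

and let $p_j$ be the density of $X_j$. The oracle benchmark is Fan's univariate linear minimax risk, $C_0\{np_1(x_1)\}^{-4/5}$.

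For a function $v\ge0$ with $\int v\pi=1$, let $(v\pi)_j$ be the marginal of $v\pi$ in the coordinate $z_j$, and define

$$D(v)=\max_{2\le j\le d}\ \frac12\int|(v\pi)_j-p_j|.$$

The function $v$ can replace $w$ in (1.2) for all additive $m$ exactly when $D(v)=0$. So $D$ measures how far $v$ is from being an instrument. Let

$$V(B)=\min\Big\{\Big(\int v^{5/3}\pi\Big)^{6/5}:\ v\ge0,\ \int v\pi=1,\ D(v)\le B\Big\}. \tag{3.2}$$

The feasible set contains $w$ and is closed and convex in $L^{5/3}(\pi)$, so there is a unique minimizer. Write $p_{j|l}$ for the conditional density of $X_j$ given $X_l$.

**Theorem 2.** *Suppose A1 and A2 hold and $p$ is continuous. For every $0\le B\le\infty$,*

$$n^{4/5}R_n(B;\gamma_1(x_1),\mathcal F_1)\longrightarrow C_0\,p_1(x_1)^{-4/5}\,V(B)$$

*in probability. Moreover $V(B)\ge1$, with equality if and only if*

$$B\ge B^*\equiv\max_{2\le j\le d}\ \frac12\int|p_{j|1}(t\mid x_1)-p_j(t)|\,dt .$$

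With two covariates, the minimizer is the KLH instrument clipped at both ends.

**Corollary 1.** *In Theorem 2, let $d=2$. The minimizer in (3.2) is $w$ if $B=0$. For $0<B\le B^*$ it is*

$$v_B=\min\{\overline v,\max(\underline v,w)\},$$

*where the constants $\underline v\le1\le\overline v$ solve $\int(\underline v-w)^+\pi=\int(w-\overline v)^+\pi=B$.*

### 3.1 REMARKS

1. Under criterion (1.5), a monotone estimator can match the oracle only if $p_{j|1}(\cdot\mid x_1)=p_j$ for every $j\ge2$. On the other hand $B^*<1$, so one unit of negative weight suffices in every dimension.

2. The optimal weights near $x_1$ are approximately proportional to
$$\{v(Z_i)^{2/3}-(X_{1i}-x_1)^2/h^2\}^+ .$$
This is an Epanechnikov kernel of mass $v(Z_i)$ whose bandwidth varies as $v(Z_i)^{1/3}$. Multiplying a fixed kernel by the instrument, as marginal integration does, inflates the variance by $\int v^2\pi$ and the optimized risk by $(\int v^2\pi)^{4/5}$. By Hölder's inequality, this exceeds $(\int v^{5/3}\pi)^{6/5}$ for every positive nonconstant $v$.

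3. The loss at $B=0$ can be exponential in $d$. If $X_2,\ldots,X_d$ are independent given $X_1=x_1$, then Jensen's inequality and superadditivity of relative entropy give
$$V(0)\ge\exp\Big\{\frac45\sum_{j=2}^d\int p_j\log\frac{p_j}{p_{j|1}(\cdot\mid x_1)}\Big\}.$$

4. Fan, Härdle, and Mammen (1998) reduced the variance of marginal integration by changing the integrating measure, which changes the constant in the estimand. Here the estimand is held fixed.

## 4. FULL EFFICIENCY AT THE LAST STEP

One might expect efficient estimation of $m(x)$ to need the negative weight in (1.3), plus a further amount for each component. It does not. Define the product density

$$\nu(t)=\prod_{l=1}^d\Big\{\frac1{d-1}\sum_{j\ne l}p_{l|j}(t_l\mid x_j)\Big\}.$$

Since $E(Y\mid X_j=x_j)=c+m_j(x_j)+\sum_{l\ne j}\int m_l\,p_{l|j}(\cdot\mid x_j)$, summing over $j$ gives

$$m(x)=\sum_{j=1}^dE(Y\mid X_j=x_j)-(d-1)\int m\nu. \tag{4.1}$$

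The first $d$ terms are ordinary univariate regressions. All the reweighting has moved into the last term, which can be estimated at rate $n^{-1/2}$. Let $\mathcal F$ be the subclass of $\mathcal F_1$ in which (3.1) holds for every $j$.

**Theorem 3.** *Suppose A1 and A2 hold and $p$ is continuous. For every $d-1\le B\le\infty$,*

$$n^{4/5}R_n(B;m(x),\mathcal F)\longrightarrow C_0\Big\{\sum_{j=1}^dp_j(x_j)^{-2/3}\Big\}^{6/5}$$

*in probability. For every $B<d-1$, $\ n^{-2/3}/R_n(B;m(x),\mathcal F)=O_p(1)$.*

### 4.1 REMARK

The negative weight displayed in (1.3) is therefore exactly what this problem needs. Any smaller fixed amount loses a power of $n$, and a larger amount does not improve the constant.

## 5. NUMERICAL EXAMPLES

Table 1 evaluates Theorem 1 for six covariates.

*Table 1. The exponent $\alpha$ when $d=6$*

| Range of $B$ | $k$ | $q=2$ | $q=4$, left endpoint | $q=4$, rest of range |
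|---|---|---|---|---|
| $[0,1/5)$ | 6 | 1/5 | 1/5 | 2/7 |
| $[1/5,1/2)$ | 5 | 2/9 | 19/63 | 4/13 |
| $[1/2,1)$ | 4 | 1/4 | 17/52 | 1/3 |
| $[1,2)$ | 3 | 2/7 | 5/14 | 4/11 |
| $[2,5)$ | 2 | 1/3 | 13/33 | 2/5 |
| $[5,\infty)$ | 1 | 2/5 | 11/25 | 4/9 |

For Theorem 2, take $d=2$, a uniform $X_2$, and $\pi(z)=1+\rho(2z-1)$ with $0<\rho<1$. Then $B^*=\rho/4$ and

$$V(0)=\Big[\frac3{2\rho}\{(1+\rho)^{1/3}-(1-\rho)^{1/3}\}\Big]^{6/5},\qquad \int w^2\pi=\frac1{2\rho}\log\frac{1+\rho}{1-\rho}.$$

At $\rho=.9$ the best monotone estimator has 1.36 times the oracle risk, while the fixed-bandwidth factor of Section 3.1 is 1.48. As $\rho\to1$, the first figure tends to 2.15 and the second diverges.

## 6. CONCLUDING REMARKS

In the setting studied here, additivity improves the rate for $m(x)$ only through negative weights. Methods that choose their weights from the responses, such as adaptive forests, need not satisfy (1.4) with $B=0$, even when the chosen weights are nonnegative. For them, Theorem 1 says how far from monotone they must be to attain a given rate.

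We have not determined the exact minimax mean squared error among nonlinear estimators. Theorems 2 and 3 locate it within a factor of two. Nor have we studied the cost of solving (2.2), or adaptation to unknown smoothness.

## APPENDIX: REGULARITY CONDITIONS AND PROOFS

A1. The $X_i$ are independent, with a common density $p$ on $[0,1]^d$ that is bounded away from zero and infinity. The dimension $d\ge2$ and the point $x\in(0,1)^d$ are fixed.

A2. The errors are independent $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the design.

The constants $L$ and $M$ are positive and fixed, and $C$ denotes constants not depending on $n$. We write $|a|$ for the Euclidean norm and $a(f)=\sum_ia_if(X_i)$. All our classes are convex, symmetric, and contain the constants, and both functionals satisfy $\ell(1)=1$.

The first lemma adds the restriction (1.4) to a linearization argument in the manner of Donoho (1994) and Low (1995).

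**Lemma 1.** *Suppose A2 holds and $T$ satisfies (1.4), with finite maximal absolute bias $\beta$ and finite maximal variance $s^2$. Then there are weights $a$ with*

$$\sum a_i=1,\qquad \sum a_i^-\le B,\qquad \sigma|a|\le s,\qquad \sup_{m\in\mathcal M}|a(m)-\ell(m)|\le\beta .$$

*Proof:* Since $T$ is square integrable under $N(0,\sigma^2I)$, the function $F(\theta)=ET(\theta+\varepsilon)$ is finite and smooth on $\mathbb R^n$, with $\nabla F(\theta)=\sigma^{-2}E\{T(\theta+\varepsilon)\varepsilon\}$. Bessel's inequality gives $\sigma^2|\nabla F(\theta)|^2\le\operatorname{var}T(\theta+\varepsilon)$.

The function $F$ inherits (1.4). Differentiating along the indicator vector of the negative coordinates of $\nabla F(\theta)$ gives $\sum_i\{\partial_iF(\theta)\}^-\le B$. Write $\mathbf m=(m(X_i))_{i\le n}$. For all $m\in\mathcal M$, the gradient $\nabla F(\mathbf m)$ thus lies in the compact convex set

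$$\mathcal K=\Big\{a:\ \sigma|a|\le s,\ \sum a_i^-\le B\Big\}.$$

For each $m\in\mathcal M$, the vector $\bar a=\frac12\int_{-1}^1\nabla F(t\mathbf m)\,dt$ belongs to $\mathcal K$, and

$$\bar a(m)=\tfrac12\{F(\mathbf m)-F(-\mathbf m)\}\ge\ell(m)-\beta .$$

Hence $\sup_m\min_{a\in\mathcal K}\{\ell(m)-a(m)\}\le\beta$.

For a biaffine function on two finite-dimensional convex sets, one of them compact, the supremum and minimum can be interchanged (Sion 1958). Applied to $\mathcal K$ and $\{(\mathbf m,\ell(m)):m\in\mathcal M\}$, this gives a single $a\in\mathcal K$ with $\ell(m)-a(m)\le\beta$ for all $m$. Symmetry gives the absolute value, and the constant functions force $\sum a_i=1$. □

The objective in (2.2) is lower semicontinuous and coercive. Its minimum is therefore attained, and by Lemma 1 it equals $R_n$. For upper bounds it suffices to exhibit good feasible weights, and these may depend on $p$. Hirshberg and Wager (2021) used the same device.

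**Lemma 2.** *Suppose A1 holds. Let $\mu=\mu_n$ be nonrandom functions on $[0,1]^d$ with $\int\mu=1$ and $s_n^2\equiv n^{-1}\int\mu^2\to0$. With probability tending to one there are weights with $\sum a_i=1$ and $\sum a_i^-\le\int\mu^-$ such that*

$$|a|=O_p(s_n),\qquad \sup_m\Big|a(m)-\int m\mu\Big|=O_p(s_n),$$

*where the supremum is over additive functions with $L$-Lipschitz components.*

*Proof:* Let $a_i^0=\mu(X_i)/\{np(X_i)\}$, so that $E|a^0|^2\le Cs_n^2$. If $|g|\le1$, then $a^0(g)$ has mean $\int g\mu$ and variance at most $Cs_n^2$.

The final weights will sum to one, so we may subtract a constant from $m$ and write

$$m(t)=-\sum_j\int_0^1m_j'(u)1(t_j\le u)\,du. \tag{A.1}$$

Then $|m|\le dL$. Applying the variance bound to the indicators and integrating over $u$ gives $\sup_m|a^0(m)-\int m\mu|=O_p(s_n)$.

Let $b=\int\mu^-$. The negative and positive parts of $a^0$ have totals $\widehat b=b+O_p(s_n)$ and $1+b+O_p(s_n)$. Rescale them to have totals $\min(b,\widehat b)$ and $1+\min(b,\widehat b)$. This changes $a^0$ by $O_p(s_n)$ in $\ell_1$ norm, and multiplies no weight by more than $1+O_p(s_n)$. □

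### Proof of Theorem 1

*Lower bounds.* Let $r=R_n^{1/2}$ and let $a$ solve (2.2). Then $1\le\sum a_i^+\le1+B$.

Let $E_l(H)$ be the set of $t$ such that $|t_j-x_j|<H$ for at least $l$ coordinates. It contains $O_p(nH^l)$ design points. Since $\sigma|a|\le r$, the Cauchy–Schwarz inequality gives, for any nonrandom $H=H_n$,

$$a^+(1_{E_l(H)})=r\,O_p\{(nH^l)^{1/2}\}. \tag{A.2}$$

Let $\phi(u)=\{(1-u^2)^+\}^{q+1}$ and $\Phi(t)=\sum_j\phi\{(t_j-x_j)/H\}$, with $H\le1$. A fixed multiple of $H^q\Phi$ lies in $\mathcal M_q$. Since $\Phi\ge0$ and $\Phi(x)=d$,

$$a^+(\Phi)\ge a(\Phi)\ge d-CrH^{-q}. \tag{A.3}$$

(a) We have $\Phi\le k-1+d\,1_{E_k(H)}$. Take $H=n^{-1/(2q+k)}$, so that $nH^k=H^{-2q}$. Then (A.2) and (A.3) give

$$d-(k-1)(1+B)\le r\,O_p(H^{-q}).$$

The left side is a positive constant by the definition of $k$. Hence $H^q/r=O_p(1)$.

(b) Now $a\ge0$. A fixed multiple of $f(t)=|t-x|^2$ lies in $\mathcal M_q$, so $a(f)\le Cr$. Also $1\le H^{-2}f+1_{E_d(H)}$. With $H=n^{-1/(4+d)}$, (A.2) gives $1\le r\,O_p(H^{-2})$.

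(c) Here $k(1+B)=d$, so (A.3) gives $a^+(k-\Phi)\le CrH^{-q}$. For $0<\lambda\le1$ we claim that

$$\lambda\le k-\Phi+\lambda1_{E_k(H\sqrt\lambda)}+(d+1)1_{E_{k+1}(H)}. \tag{A.4}$$

On $E_{k+1}(H)$ this follows from $\Phi\le d$. Off that set, at most $k$ terms of $\Phi$ are nonzero, so $\Phi\le k$. If the point also lies outside $E_k(H\sqrt\lambda)$, then at most $k-1$ terms exceed $1-\lambda$, so $\Phi\le k-\lambda$. This proves (A.4).

Now choose

$$H=n^{-1/(2q+k+1)},\qquad\lambda=H^{2/(k+4)},\qquad\text{so that}\quad\lambda^2n(H\sqrt\lambda)^k=nH^{k+1}=H^{-2q}. \tag{A.5}$$

Applying $a^+$ to (A.4) and using (A.2) gives $\lambda\le r\,O_p(H^{-q})$. Since $\lambda H^q=n^{-\alpha}$, this is the required bound.

*Upper bounds.* For a univariate function $\kappa$ with small support about zero and integral one, and for $1\le l\le d$, define on $[0,1]^d$

$$\mu_{l,\kappa}(t)=\frac dl\binom dl^{-1}\sum_{|S|=l}\prod_{j\in S}\kappa(t_j-x_j)-\Big(\frac dl-1\Big).$$

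Its $j$th marginal is $\kappa(\cdot-x_j)$. Using $2\int\mu^-=\int|\mu|-1$, we obtain

$$\int\mu_{l,\kappa}^-\le\frac dl-1+\frac d{2l}(\|\kappa\|_1^l-1),\qquad\int\mu_{l,\kappa}^2\le C(1+\|\kappa\|_2^{2l}). \tag{A.6}$$

If a function $\mu$ has marginals $\kappa(\cdot-x_j)$, and the moments of $\kappa$ of orders $1,\ldots,q-1$ vanish, then Taylor's theorem gives

$$\sup_{m\in\mathcal M_q}\Big|\int m\mu-m(x)\Big|\le C\int|u|^q|\kappa(u)|\,du. \tag{A.7}$$

Let $U_h$ be the uniform density on $[-h,h]$. If $q\le2$, apply Lemma 2 to $\mu_{k,U_h}$ with $h=n^{-1/(2q+k)}$. The negative weight is at most $d/k-1\le B$, and the risk is $O_p\{h^{2q}+(nh^k)^{-1}\}$. This proves (a) for $q\le2$. It also proves (b), because $\mathcal M_q\subset\mathcal M_2$.

The remaining cases need kernels that are almost nonnegative. Let $e_0,\ldots,e_{q-1}$ be the polynomials on $[-1,1]$ dual to $1,u,\ldots,u^{q-1}$, extended by zero. Given $0<\epsilon<1$ and numbers $|\theta_l|\le\epsilon^2$, put

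$$\kappa=U_\epsilon+\sum_{l=1}^{q-1}\Big(\theta_l-\int u^lU_\epsilon\Big)e_l,\qquad\kappa_H(u)=H^{-1}\kappa(u/H).$$

Then $\kappa$ has integral one and moments $\theta_1,\ldots,\theta_{q-1}$. Moreover $\|\kappa\|_1\le1+C\epsilon^2$ and $\|\kappa\|_\infty\le C/\epsilon$, with $C$ depending only on $q$.

If $d/(1+B)$ is not an integer, then $d/k-1<B$. Take all $\theta_l=0$ and fix $\epsilon$ so small that (A.6) gives $\int\mu_{k,\kappa_H}^-\le B$. Lemma 2 and (A.7), with $H=n^{-1/(2q+k)}$, complete (a).

In case (c) we cancel bias between two bandwidths, as in Schucany and Sommers (1977). Here $k+1\le d$ and $d/(k+1)-1<B$. Fix $\epsilon$ so small that $\int\mu_{k+1,\kappa_H}^-\le B$ whenever all $|\theta_l|\le\epsilon^2$. Take $H$ and $\lambda$ from (A.5), and let

$$h=\epsilon H\sqrt\lambda,\qquad\theta_l=-\frac{1-\lambda}{\lambda H^l}\int u^lU_h .$$

Then $\theta_1=0$, and $|\theta_l|\le\lambda^{-1}(\epsilon\sqrt\lambda)^l\le\epsilon^2$ for $l\ge2$. Set

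$$\mu=(1-\lambda)\mu_{k,U_h}+\lambda\mu_{k+1,\kappa_H}.$$

By convexity, $\int\mu^-\le B$. The marginal kernel $(1-\lambda)U_h+\lambda\kappa_H$ has vanishing moments of orders $1,\ldots,q-1$. The bound (A.7) is therefore at most $C(h^q+\lambda H^q)\le C\lambda H^q$. By (A.5) and (A.6),

$$n^{-1}\int\mu^2\le Cn^{-1}(h^{-k}+\lambda^2H^{-k-1})\le C\lambda^2H^{2q}.$$

Lemma 2 now gives $R_n=O_p(\lambda^2H^{2q})$. □

For exact constants, the sampling error in Lemma 2 must be made negligible. We do this by calibration (Deville and Särndal 1992).

**Lemma 3.** *Suppose A1 holds and $p$ is continuous. Let $v$ be bounded away from zero and infinity, with $\int v\pi=1$, and put $I=\int v^{5/3}\pi$. Let $h$ be a positive multiple of $n^{-1/5}$. With probability tending to one there are weights $0\le a_i\le C/(nh)$, summing to one and vanishing unless $|X_{1i}-x_1|\le Ch$, such that*

$$|a|^2=\frac{3I+o_p(1)}{5nh\,p_1(x_1)},\qquad\sup_{m\in\mathcal F_1}\Big|a(m)-\int m(x_1,z)v(z)\pi(z)\,dz\Big|\le\frac{MIh^2}{10}+o_p(h^2).$$

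*Proof:* Let

$$\mu(t,z)=\frac3{4h}\Big\{v(z)^{2/3}-\frac{(t-x_1)^2}{h^2}\Big\}^+\pi(z),\qquad a_i^0=\frac{\mu(X_i)}{np(X_i)}\le\frac C{nh}.$$

For large $n$, the $z$-marginal of $\mu$ is exactly $v\pi$. Hence, for a function $g$ of $z$,

$$Ea^0(g)=\int gv\pi,\qquad\operatorname{var}a^0(g)\le\frac C{nh}\int g^2v\pi. \tag{A.8}$$

Direct integration, continuity of $p$, and Chebyshev's inequality give the stated formula for $|a^0|^2$, together with

$$\sum a_i^0(X_{1i}-x_1)=o_p(h^2),\qquad\sum a_i^0(X_{1i}-x_1)^2=Ih^2/5+o_p(h^2). \tag{A.9}$$

Let $N=\lceil\log n\rceil$. Let $\mathcal S$ be the space of additive functions of $z$ whose components are constant on the intervals $[l/N,(l+1)/N)$. Let $b(z)$ be a vector listing an orthonormal basis of $\mathcal S$ in $L^2(v\pi)$. Since $v\pi$ is bounded below, $|b(z)|^2\le CN$. Put

$$G=a^0(bb^T),\qquad\xi=G^{-1}\Big\{\int bv\pi-a^0(b)\Big\},\qquad a_i=a_i^0\{1+\xi^Tb(Z_i)\}.$$

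By (A.8), $G$ differs from the identity by $O_p\{N(nh)^{-1/2}\}$ in Frobenius norm, and $|\xi|^2=O_p\{N/(nh)\}$. Thus $\max_i|\xi^Tb(Z_i)|=O_p\{N(nh)^{-1/2}\}=o_p(h)$. With probability tending to one the new weights are nonnegative, and both (A.9) and the formula for $|a|^2$ carry over.

By construction, $\Delta(g)=a(g)-\int gv\pi$ vanishes on $\mathcal S$. In particular $\sum a_i=1$. By (3.1) and (A.9), the component $m_1$ contributes at most $MIh^2/10+o_p(h^2)$ to the error.

For $j\ge2$, the indicator $1(z_j\le u)$ differs by an element of $\mathcal S$ from $g_u(z)=1(\lfloor Nu\rfloor/N\le z_j\le u)$. We have $\int g_uv\pi\le C/N$ and $\int_0^1g_u(z)\,du\le1/N$. Therefore (A.1) and (A.8) give, uniformly in $m_j$,

$$|\Delta(m_j)|\le L\int_0^1|\Delta(g_u)|\,du\le O_p\{(Nnh)^{-1/2}\}+\frac LN\,a^0(|\xi^Tb|).$$

Finally, $a^0(|\xi^Tb|)^2\le a^0(1)\,\xi^TG\xi=O_p\{N/(nh)\}$. The bound is thus $O_p\{(Nnh)^{-1/2}\}=o_p(h^2)$. □

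We will use the following identity. For $J>0$, let $\eta^5=15\sigma^2/(M^2J)$ and $h=\eta n^{-1/5}$. Then

$$\Big(\frac{MJh^2}{10}\Big)^2+\frac{3\sigma^2J}{5nh}=\frac{M^2J^2h^4}{20}=C_0J^{6/5}n^{-4/5}. \tag{A.10}$$

### Proof of Theorem 2

Write $p_1$ for $p_1(x_1)$, and let $J(v)=p_1^{-2/3}\int v^{5/3}\pi$.

*Upper bound.* We first show that every feasible $v\in L^{5/3}(\pi)$ is a limit, in that space, of feasible functions bounded away from zero and infinity. Replace $v$ by $(1-\epsilon)v+\epsilon w$. The new $v$ is bounded below, and it satisfies $D(v)<B$ if $B>0$. In that case, truncate it at a high level and renormalize.

If $B=0$, let $r_j$ be the marginals of $(v-A)^+\pi$. They satisfy $0\le r_j\le p_j$, and their common integral $r_0$ tends to zero as $A\to\infty$. The function

$$\min(v,A)+\Big\{\sum_{j\ge2}r_j(z_j)-(d-2)r_0\Big\}\Big/\pi(z)$$

gives the same marginals as $v$. It is bounded, is bounded below for large $A$, and converges to $v$.

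So fix a feasible $v$ bounded away from zero and infinity. Take $h$ from (A.10) with $J=J(v)$, and let $a$ be the weights of Lemma 3 with bandwidth $hp_1^{-1/3}$. Put $b=D(v)\le B$. If $b=0$, these are the final weights.

Otherwise let $\delta_j=p_j-(v\pi)_j$ and $b_j=\int\delta_j^+\le b$. Define two bounded probability densities on $[0,1]^d$ by

$$P_\pm(t)=\prod_{j\ge2}\frac{\delta_j^\pm(t_j)+b-b_j}{b}.$$

The function $b(P_+-P_-)$ has first marginal zero and $j$th marginal $\delta_j$. For additive $m$ it follows that

$$\gamma_1(x_1)=\int m(x_1,z)v(z)\pi(z)\,dz+b\int m(P_+-P_-).$$

Lemma 2 gives nonnegative weights $a_{(+)}$ and $a_{(-)}$ for $P_+$ and $P_-$, each summing to one, with norms and errors $O_p(n^{-1/2})$. The weights $a+b(a_{(+)}-a_{(-)})$ have negative weight at most $b$.

In both cases, Lemma 3 and (A.10) bound the risk by $\{C_0J(v)^{6/5}+o_p(1)\}n^{-4/5}$. Taking the infimum over $v$ proves the upper bound.

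Knowledge of $p$ is not needed to attain it. By (A.1), the functional $n^{-1}\sum_im(x_1,Z_i)$ differs from $\gamma_1(x_1)$ by $O_p(n^{-1/2})$ uniformly over $\mathcal F_1$, so it may replace $\ell$ in (2.2).

*Lower bound.* Put $\delta=L/M$ and $W_i=n^{2/5}\min\{(X_{1i}-x_1)^2,\delta^2\}$. For continuous $g\ge0$, Bernstein's inequality and the Borel–Cantelli lemma give, almost surely,

$$n^{-4/5}\sum_i\big[\{g(Z_i)-W_i\}^+\big]^2\longrightarrow\frac{16}{15}\,p_1\int g^{5/2}\pi. \tag{A.11}$$

Fix a design sequence for which this holds on a countable, uniformly dense set of such $g$.

Let $a$ solve (2.2), with maximal absolute bias $\beta_n$. Pass to a subsequence along which $n^{4/5}R_n$ tends to its lower limit, which we may assume finite. Refine it so that $n^{2/5}\beta_n\to\beta$ and $n^{2/5}|a|\to s$. The lower limit is then $\beta^2+\sigma^2s^2$.

Order the observations by $|X_{1i}-x_1|$, and retain the weights $a_i^+$ in that order until their total is one, keeping only part of the last if necessary. Call the result $a'$, so that $0\le a'\le a^+$. Let $\tau_0$ be the distance of the last observation retained, and let $\tau=\min(\tau_0,\delta)$.

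The function $f(t)=\frac M2\{\tau^2-(t_1-x_1)^2\}^+$ belongs to $\mathcal F_1$, and $a(f)\le a^+(f)=a'(f)$. Hence

$$\beta_n\ge\frac M2\tau^2-a'(f)=\frac M2\,n^{-2/5}\sum_ia_i'W_i. \tag{A.12}$$

Along a further subsequence, the probability measures with mass $a_i'$ at $Z_i$ converge weakly to some $Q$. For $g\ge0$, the Cauchy–Schwarz inequality gives

$$\sum_ia_i'g(Z_i)\le\sum_ia_i'W_i+|a|\Big(\sum_i\big[\{g(Z_i)-W_i\}^+\big]^2\Big)^{1/2}.$$

By (A.11) and (A.12), every continuous $g\ge0$ therefore satisfies

$$\int g\,dQ\le\frac{2\beta}M+s\Big(\frac{16}{15}\,p_1\int g^{5/2}\pi\Big)^{1/2}. \tag{A.13}$$

Thus $Q$ defines a bounded functional on $L^{5/2}(\pi)$. It has a density $v\pi$ with $0\le v\in L^{5/3}(\pi)$, and (A.13) extends to all nonnegative $g\in L^{5/2}(\pi)$.

We check that $v$ is feasible. Let $j\ge2$, and let $g$ be a Lipschitz function of $z_j$ with values in $[0,1]$. A multiple of $g$ belongs to $\mathcal F_1$ and $\beta_n\to0$, so $a(g)\to\int gp_j$. Since $a'(g)\le a^+(g)\le a(g)+B$, we obtain $\int g\,\{(v\pi)_j-p_j\}\le B$. Taking the supremum over $g$ and $j$ gives $D(v)\le B$.

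Finally let $J=J(v)$, take $\eta$ as in (A.10), and insert $g=\eta^2(v/p_1)^{2/3}$ in (A.13). This gives

$$\eta^2J\le\frac{2\beta+4\sigma s}M\le\frac{\sqrt{20}}M(\beta^2+\sigma^2s^2)^{1/2}.$$

Hence $\beta^2+\sigma^2s^2\ge C_0J^{6/5}\ge C_0p_1^{-4/5}V(B)$, as required.

*The threshold.* By Jensen's inequality, $\int v^{5/3}\pi\ge1$, with equality only for $v\equiv1$. The minimum in (3.2) is attained, so $V(B)=1$ exactly when $D(1)\le B$. Since $D(1)=B^*$, the proof is complete. □

### Proof of Corollary 1

When $d=2$, we have $D(v)=\int(v-w)^+\pi=\int(v-w)^-\pi$. For $B=0$ only $w$ is feasible. For $0<B\le B^*$ the two constants exist by continuity, because both defining integrals equal $B^*$ at the value one. Then $\int v_B\pi=1$ and $D(v_B)=B$.

The rest is the clipping argument familiar from Huber (1965). Every feasible $v$ satisfies

$$\int v_B^{2/3}(v-w)\pi\ge-(\overline v^{2/3}-\underline v^{2/3})B,$$

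with equality at $v=v_B$. By convexity,

$$\int(v^{5/3}-v_B^{5/3})\pi\ge\frac53\int v_B^{2/3}(v-v_B)\pi\ge0. \qquad\square$$

### Proof of Theorem 3

Let $J=\sum_jp_j(x_j)^{-2/3}$, take $h$ from (A.10), and put $h_j=hp_j(x_j)^{-1/3}$.

For the upper bound, apply Lemma 3 in direction $j$, with $v\equiv1$ and bandwidth $h_j$, to obtain weights $a_{(j)}$. Apply Lemma 2 to $\nu$ to obtain $a_{(0)}$. The weights

$$a=\sum_{j=1}^da_{(j)}-(d-1)a_{(0)}$$

have negative weight at most $d-1$. By (4.1), their maximal absolute bias is at most $MJh^2/10+o_p(h^2)$.

Two different windows share $O_p(nh^2)$ observations, so the inner product of their weights is $O_p(n^{-1})$. Also $|a_{(0)}|=O_p(n^{-1/2})$. Hence $|a|^2=\{3J+o_p(1)\}/(5nh)$, and (A.10) gives the upper bound.

For the lower bound, let $f(t)=\frac M2\sum_j\{h_j^2-(t_j-x_j)^2\}^+$. This lies in $\mathcal F$ for large $n$, and $f(x)=MJh^2/2$. The cross terms in $f^2$ contribute $O_p(nh^6)=o_p(1)$ to the next sum, so

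$$\sum_if(X_i)^2=\tfrac4{15}nM^2Jh^5+o_p(1)=4\sigma^2+o_p(1).$$

If $a$ solves (2.2), with maximal absolute bias $\beta_n$, then

$$MJh^2/2\le\beta_n+\{2\sigma+o_p(1)\}|a|\le\{\sqrt5+o_p(1)\}R_n^{1/2}.$$

By (A.10) this matches the upper bound.

Finally, $\mathcal F$ contains the class $\mathcal M_2$ with constant $\min(L,M)$. If $B<d-1$, then $k\ge2$, and the last assertion follows from Theorem 1. □
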